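\documentclass[conference, onecolumn, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{url, hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\proj}[1]{\lvert#1\rangle\!\langle#1\rvert}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\tensor}{\otimes}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\esp}{\epsilon^{\mathrm{sp}}}
\DeclareMathOperator{\ID}{id}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Perfect Quantum Channel Simulation with One Bit is harder to decide than State Splitting}
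\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With free entanglement, the classical communication needed to simulate a quantum channel is known up to small additive terms, through a reduction to quantum state splitting.
We ask whether the optimal fidelity for a given number $M$ of messages can be computed.
We show that, for every fixed $M\geq2$, no algorithm distinguishes the classical channels that can be simulated exactly from those on which every protocol has error at least a constant $\gamma_M>0$.
The analogous statement holds for the splitting of classical-quantum states when $M\geq3$.
For $M=2$, in contrast, a semidefinite program decides whether the optimal splitting error of a state is zero.
We also prove that, for every $M\geq2$ and suitable input and output dimensions, the set of simulable channels is not closed.
\end{abstract}

\section{Introduction}
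We study the simulation of a channel by shared entanglement and a single classical message with $M$ possible values.
For many uses of the channel, the optimal rate is given by the quantum reverse Shannon theorem~\cite{bennett2014quantum,berta2011quantum}, and recent works treat the second-order and strong converse regimes~\cite{second2026,strong2026}.
For a single use, Cao, Jain and Tomamichel~\cite{cao2024quantum} exchanged the supremum over protocols with the infimum over inputs, and deduced that a protocol for state splitting on each input suffices.
Their upper and lower bounds on $\log M$ differ only by a slack $\delta$ in the error and a term $2\log(1/\delta)$.
With no-signaling assistance there is no slack at all, since the optimal performance is a semidefinite program~\cite{duan2016no,fang2019quantum}.

However, these results do not evaluate the quantity to which the minimax argument is applied, namely the optimal fidelity over the set $\mathfrak{P}^{(M)}$ of entanglement-assisted protocols.
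It is remarked in~\cite{cao2024quantum}, without proof, that this set is not closed.
This suggests asking how complicated the set is, and whether simulation remains no more difficult than splitting when difficulty is computational.
Entanglement-assisted correlations with a bounded message have been studied in~\cite{frenkel2022entanglement,tavakoli2021correlations}, but we know of no undecidability result for them.
The closest results concern Bell scenarios~\cite{slofstra2019set,ji2020mip,fu2021membership}, and the one-shot zero-error capacity of classical-quantum channels under a restricted class of protocols~\cite{bhattacharyya2026undecidability}.
The hardness of Bell scenarios does not transfer directly.
In a simulation Alice has no output and Bob has no input, so a referee can neither read her answer nor choose his question.
With one bit, Bob has only two measurements, and it is Alice who chooses between them.

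In this paper, we determine for which $M$ each task is decidable.
Call a task \emph{perfectly achievable} if the infimum of its error is zero.
Both tasks are trivial for $M=1$.
For channel simulation, perfect achievability is undecidable for every $M\geq2$, even for classical channels and even under the promise that the error is either zero or at least a constant $\gamma_M$ (Theorem~\ref{thm:main}).
For state splitting, it is undecidable in the same sense for every $M\geq3$, but it is a semidefinite feasibility problem for $M=2$ (Proposition~\ref{prop:onebit}).
Consequently, no computable expression gives the exact one-shot simulation cost at small error.
We also prove the remark on non-closure for every $M\geq2$ (Theorem~\ref{thm:closure}).
The alphabets of the hard channels grow with the instance, and our constants $\gamma_M$ are not explicit.
We do not know whether the one-bit splitting error can be computed when it is positive.

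The source of hardness is $\mathrm{MIP}^*=\mathrm{RE}$~\cite{ji2020mip} with a constant number of questions~\cite{natarajan2023quantum,mastel2024two}.
We let Bob draw his own question from a register that is certified by Pauli relations, an idea borrowed from introspection~\cite{natarajan2019neexp}.
The main new step is to certify such relations from the output distributions of a channel alone.

In what follows, we first fix the notation and solve one-bit state splitting.
We then show how channel inputs force algebraic relations on Bob's decoders.
Finally, we use these relations to prove undecidability and non-closure.

\section{Channel Simulation and State Splitting with $M$ Messages}\label{sec:setup}

In both tasks, Alice and Bob share a pure state on $\sys{K'K}$.
Alice operates on her input and $\sys{K}'$ and sends a message $m\in\{0,\ldots,M-1\}$, and Bob applies a channel $\Phi^{(m)}$ to $\sys{K}$.
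Inputs and outputs are finite-dimensional.
Our converses allow $\sys{K}$ to be any separable Hilbert space, while the protocols we construct are finite-dimensional.
Errors are measured by the purified distance $\sqrt{1-F}$, where $F(\rho,\sigma)\defeq\|\sqrt{\rho}\sqrt{\sigma}\|_1^2$.

Let $\mathfrak{P}^{(M)}$ be the set of channels from $\sys{A}$ to $\sys{B}$ that arise in this way.
The optimal error of simulating a channel $\set{N}$ is
\begin{equation*}
\epsilon^\star_M(\set{N})\defeq\inf_{\tilde{\set{N}}\in\mathfrak{P}^{(M)}}\ \sup_{\rho_{\sys{A'A}}}\sqrt{1-F\big(\ID\tensor\set{N}(\rho),\ID\tensor\tilde{\set{N}}(\rho)\big)}.
\end{equation*}
A classical channel $W$ is identified with the quantum channel that measures $x$ and prepares $\sum_yW(y|x)\proj{y}$.

In state splitting, Alice holds $\sys{SP}$ of a known pure state $\ket{\rho}_{\sys{RSP}}$.
The goal is to end in the same state, with $\sys{S}$ held by Alice and $\sys{P}$ by Bob.
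The infimum of the error depends only on $\rho_{\sys{RP}}$, and we denote it by $\esp_M(\rho_{\sys{RP}})$.
In either task, a protocol is \emph{exact} if its error is zero.

Our reductions start from the following objects.
A \emph{consistency system} has $k$ \emph{contexts} $c$, each with a finite outcome set $\Sigma_c$ and a distribution $\mu_c$ on it.
Any two contexts $c\neq c'$ share a variable with values in a finite set $\Gamma_{cc'}=\Gamma_{c'c}$, which is read by maps $g_{cc'}:\Sigma_c\to\Gamma_{cc'}$ and $g_{c'c}:\Sigma_{c'}\to\Gamma_{cc'}$.
We require this variable to have the same law under $\mu_c$ and $\mu_{c'}$.

A \emph{test} is a triple $\theta=(c,c',S)$ with $c\neq c'$ and $S\subseteq\Gamma_{cc'}$.
In a \emph{random test}, the pair $(c,c')$ and then the subset $S$ are chosen uniformly.
For operators $C^c_v$ indexed by $v\in\Sigma_c$, we write
\begin{equation*}
C^c[\theta]\defeq\sum_{v:\,g_{cc'}(v)\in S}C^c_v,\qquad C^{c'}[\theta]\defeq\sum_{v:\,g_{c'c}(v)\in S}C^{c'}_v.
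\end{equation*}
A \emph{solution} is a family of projective measurements $C^c$ on a finite-dimensional space $\hilbert$ such that $C^c[\theta]=C^{c'}[\theta]$ for all tests and $\ntr\,C^c_v=\mu_c(v)$, where $\ntr$ is the normalized trace.
A \emph{strategy} consists of a bipartite state and, for each player and each $c$, a POVM with outcomes in $\Sigma_c$.
Suppose that Alice reads the variable shared by $c$ and $c'$ in context $c$, and Bob reads it in context $c$ or in context $c'$.
The \emph{defect} of the strategy is the largest probability, over all these choices, that their values differ.

\begin{lemma}\label{lemma:hard}
There are a power of two $k\geq4$, a constant $\delta_0>0$, and an algorithm that maps each Turing machine to a consistency system with $k$ contexts and uniform distributions $\mu_c$, with the following properties.
If the machine halts, the system has a solution.
Otherwise, every strategy has defect at least $\delta_0$.
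\end{lemma}
The distributions $\mu_c$ must be known in advance, because a target channel prescribes all of its output probabilities.
Appendix~\ref{app:hard} arranges this by secret sharing.

\section{One-Bit State Splitting via Semidefinite Programming}

In this section, we show that one bit suffices for splitting precisely when a channel on $\sys{P}$ can reverse the sign of the correlations with $\sys{R}$.

\begin{proposition}\label{prop:onebit}
Let $\Delta\defeq\rho_{\sys{RP}}-\rho_{\sys{R}}\tensor\rho_{\sys{P}}$.
Then $\esp_2(\rho_{\sys{RP}})=0$ if and only if there is a channel $\Lambda$ from $\sys{P}$ to $\sys{P}$ such that
\begin{equation}\label{eq:flip}
(\ID_{\sys{R}}\tensor\Lambda)(\Delta)=-\Delta.
\end{equation}
In particular, this is decidable for states whose entries have rational real and imaginary parts.
\end{proposition}
\begin{proof}
We omit $\ID_{\sys{R}}$ from the notation.
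Take a protocol with error $\epsilon$, and write $\approx$ for equality up to $O(\epsilon)$ in trace norm.
Let $\phi_m$ be the subnormalized state of $\sys{RK}$ when $m$ is sent, so that $\phi_0+\phi_1=\rho_{\sys{R}}\tensor\sigma_{\sys{K}}$.
Let $V_m$ be a Stinespring isometry of $\Phi^{(m)}$.
The final state of $\sys{RSP}$ is nearly pure, and is therefore nearly independent of the message and of Bob's environment.
Thus $V_m\phi_mV_m^\dagger\approx p_m\,\rho_{\sys{RP}}\tensor\omega_m$ for some states $\omega_m$ and probabilities $p_m$, where we may assume $p_1\geq p_0$.
Appending $\omega_0$ and undoing $V_0$ gives a channel $\set{E}$ with $\phi_0\approx p_0\set{E}(\rho_{\sys{RP}})$.
Hence
\begin{equation*}
\rho_{\sys{R}}\tensor\Phi^{(1)}(\sigma)\approx p_0\,\Phi^{(1)}\set{E}(\rho_{\sys{RP}})+p_1\rho_{\sys{RP}}.
\end{equation*}
The map $X\mapsto X-\rho_{\sys{R}}\tensor\tr_{\sys{R}}X$ commutes with channels on $\sys{P}$ and at most doubles the trace norm.
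Applying it gives $p_0\Phi^{(1)}\set{E}(\Delta)\approx-p_1\Delta$.
Let $\Lambda$ apply $\Phi^{(1)}\set{E}$ with probability $p_0/p_1$, and otherwise replace its input by a fixed state.
Since $\tr_{\sys{P}}\Delta=0$, we get $\Lambda(\Delta)\approx-\Delta$.
Letting $\epsilon\to0$, compactness of the set of channels on $\sys{P}$ gives~\eqref{eq:flip}.

Conversely, assume~\eqref{eq:flip}.
By~\cite[Theorem~8]{wolf2010inverse}, there is a decomposition $\hilbert_{\sys{P}}=\hilbert_0\oplus\bigoplus_j\hilbert_j\tensor\set{L}_j$, with states $\eta_j$ on $\set{L}_j$, such that the eigenvectors of $\Lambda$ with unimodular eigenvalues span the operators $\bigoplus_jx_j\tensor\eta_j$.
Moreover, $\Lambda$ acts on these by $x_j\mapsto U_jx_{\pi(j)}U_j^\dagger$, for some permutation $\pi$ and unitaries $U_j$.
Hence $\Delta=\bigoplus_j\Delta_j\tensor\eta_j$ with $U_j\Delta_{\pi(j)}U_j^\dagger=-\Delta_j$.

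By embezzlement~\cite{vandam2003universal}, there are a state $\omega$ on a finite-dimensional space $\set{F}$ and isometries $W_j:\set{L}_j\tensor\set{F}\to\set{F}'$ such that all the states $W_j(\eta_j\tensor\omega)W_j^\dagger$ are as close to a common state $\omega'$ as we like.
Put $\hilbert_{\sys{K}}\defeq(\hilbert_0\tensor\set{F})\oplus\bigoplus_j\hilbert_j\tensor\set{F}'$.
Define isometries from $\hilbert_{\sys{P}}\tensor\set{F}$ to $\hilbert_{\sys{K}}$ by $J_0\defeq I\oplus\bigoplus_jI\tensor W_j$ and $J_1\defeq UJ_0$.
Here $U$ fixes the first summand and maps summand $\pi(j)$ to summand $j$ by $U_j\tensor I$.
Then $J_m(\Delta\tensor\omega)J_m^\dagger$ is close to $(-1)^m\bigoplus_j\Delta_j\tensor\omega'$.
It follows that $\frac12\sum_mJ_m(\rho_{\sys{RP}}\tensor\omega)J_m^\dagger$ is close to $\rho_{\sys{R}}\tensor\sigma_{\sys{K}}$, where $\sigma_{\sys{K}}$ is its marginal.

Let the players share a purification of $\sigma_{\sys{K}}$.
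By Uhlmann's theorem, Alice can locally bring the global state close to $2^{-1/2}\sum_m\ket{m}J_m\ket{\rho}\ket{\omega}$, where $\ket{\omega}$ purifies $\omega$.
She measures and sends $m$, and Bob undoes $J_m$.
Thus $\esp_2=0$.
Lastly,~\eqref{eq:flip} is a semidefinite feasibility problem, and so is decided by Tarski's procedure for the reals.
\end{proof}

As an example, consider the qubit channel that shrinks the Bloch ball by a factor of $3$.
It is simulated exactly with one bit, by measuring along a shared random Pauli axis.
Its Choi state has $\esp_2>0$, since~\eqref{eq:flip} would require a channel that negates all three Pauli matrices.

\section{Consistency Tests via Channel Inputs}\label{sec:tests}

In this section, we consider outputs that fall into $M$ perfectly distinguishable classes, so that the message is used to its full capacity.

Let $\set{A}=\set{A}_0\oplus\cdots\oplus\set{A}_{M-1}$ be a finite-dimensional $C^*$-algebra of output observables.
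We call the $\set{A}_q$ \emph{blocks} and denote their units by $1_q$.
Let $t$ be a trace on $\set{A}$ with $t(1_q)=1$ for all $q$.
An \emph{input} is an element $x\in\set{A}$ with $0\leq x\leq1$ and $t(x)=1$, and its prescribed output is the state $a\mapsto t(xa)$.

A protocol for a set of inputs is described by three items: Bob's marginal $\sigma$, his decoders in the Heisenberg picture, which are unital completely positive maps $\Psi_m$ from $\set{A}$ to the operators on $\sys{K}$, and his subnormalized states $\phi^x_m$.
These satisfy $\sum_m\phi^x_m=\sigma$ for each $x$.
The \emph{error on $x$} is the norm distance between $a\mapsto\sum_m\tr\phi_m^x\Psi_m(a)$ and $a\mapsto t(xa)$.
We put
\begin{equation*}
\Theta\defeq\textstyle\sum_m\Psi_m.
\end{equation*}

To obtain bounds that do not depend on any dimension, we work with sequences.
The number $M$ is fixed, everything else depends on a suppressed index $n$, and limits are taken along a free ultrafilter.
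Elements of $\set{A}$ and operators on $\sys{K}$ now stand for norm-bounded sequences.
An input is \emph{passed} if its error tends to zero.
We write $\alpha\simeq\beta$ if $\|\alpha-\beta\|_1\to0$, and set $\tau(X)\defeq\lim\tr\sigma X$ and $\varphi^x_m(X)\defeq\lim\tr\phi^x_mX$.

The sequences $X$ with $X\sigma\simeq\sigma X$ form a $C^*$-algebra $\mathfrak{C}$, on which $\tau$ is a trace.
Let $\mathfrak{M}$ be its quotient by the ideal $\{X\in\mathfrak{C}:\tau(X^\dagger X)=0\}$.
Two elements $X,Y\in\mathfrak{C}$ are equal in $\mathfrak{M}$ if and only if $X\sigma\simeq Y\sigma$.
The trace $\tau$ is faithful on $\mathfrak{M}$, and the functionals $\varphi_m^x\leq\tau$ descend to $\mathfrak{M}$.
Whenever we assert a relation in $\mathfrak{M}$, we also assert that the sequences in it lie in $\mathfrak{C}$.

A projection $e\in\set{A}_q$ is \emph{certified} if $1_qx=e$ for some passed input $x$.
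Let $\set{B}_q$ be the $*$-algebra generated by the certified projections of $\set{A}_q$.
For projections $e\in\set{A}_0$ and $f\in\set{A}_1$ with $t(f)=\frac12$, we define the inputs
\begin{align*}
\mathrm{com}(e,f)&\defeq\tfrac12e+1_1-t(e)f,\\
\mathrm{anti}(e,f)&\defeq\tfrac45e+\tfrac15(1_0-e)+\tfrac9{10}f+\tfrac1{10}(1_1-f),
\end{align*}
the second only when $t(e)=\frac12$.
We write $\bar f\defeq1_1-f$.

\begin{lemma}\label{lemma:rigid}
Suppose that the inputs $1_0,\ldots,1_{M-1}$ are passed.
Then the following hold in $\mathfrak{M}$.
\begin{enumerate}
\item[(a)] $\Theta$ is a unital $*$-homomorphism on each $\set{B}_q$.
\item[(b)] Let $e\in\set{A}_q$ and $f\in\set{A}_{q'}$ be projections with $q\neq q'$ and $t(e)=t(f)$. If the input $e+1_{q'}-f$ is passed, then $e\in\set{B}_q$, $f\in\set{B}_{q'}$ and $\Theta(e)=\Theta(f)$.
\item[(c)] Let $e\in\set{B}_0$ and $f\in\set{B}_1$. If $\mathrm{com}(e,f)$ and $\mathrm{com}(e,\bar f)$ are passed, then $\Theta(e)$ and $\Theta(f)$ commute.
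\item[(d)] Let $e\in\set{B}_0$ and $f\in\set{B}_1$. If $\mathrm{anti}(e,f)$ and $\mathrm{anti}(e,\bar f)$ are passed, then $2\Theta(e)-1$ and $2\Theta(f)-1$ anticommute.
\end{enumerate}
\end{lemma}
The first part of the proof is related to the argument that synchronous correlations are tracial~\cite{paulsen2016estimating}.
Note that the message need not coincide with the class of the output, since the two may be related by a permutation whose entries are noncommuting projections.
\begin{proof}
We repeatedly use the following consequence of the Cauchy--Schwarz inequality.
If $X\geq0$, $0\leq\phi\leq\sigma$ and $\tr\phi X\to0$, then $X\phi\simeq0\simeq\phi X$.

Put $u_{qm}\defeq\Psi_m(1_q)$, so that $\sum_qu_{qm}=1$, and abbreviate the input $1_q$ by $q$ in superscripts.
Since it is passed, $\varphi^q_m(1-u_{qm})=0$.
Therefore $\sum_{q,m}\varphi^q_m(u_{qm})=M=\sum_{q,m}\tau(u_{qm})$, which forces $(\tau-\varphi_m^q)(u_{qm})=0$.
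It follows that
\begin{equation}\label{eq:magic}
u_{qm}\sigma\simeq u_{qm}\phi^q_m\simeq\phi^q_m\simeq\sigma u_{qm}.
\end{equation}
Thus the $u_{qm}$ are projections in $\mathfrak{M}$, and $\sum_mu_{qm}=1$.
In particular, two of them are orthogonal if they agree in exactly one index.
For $0\leq a\leq1_q$ we have $0\leq\Psi_m(a)\leq u_{qm}$, so that
\begin{equation}\label{eq:saturate}
(\tau-\varphi^q_m)(\Psi_m(a))=0,\qquad\text{and hence}\qquad\tau(\Theta(a))=\lim t(a).
\end{equation}

(a) Let $e=1_qx$ be certified by $x$, and write $H=\Psi_m(e)$, $u=u_{qm}$ and $\phi=\phi_m^x$.
Since $t(xe)=t(e)$, equation~\eqref{eq:saturate} gives $(\tau-\varphi^x_m)(H)=0$.
Since $t(x(1_q-e))=0$, we also have $\varphi_m^x(u-H)=0$.
Hence
\begin{equation}\label{eq:sharp}
H\sigma\simeq H\phi\simeq u\phi.
\end{equation}
By~\eqref{eq:magic} and~\eqref{eq:saturate}, $H\sigma\simeq H\phi_m^q\simeq H\sigma u\simeq u\phi u$.
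The last expression is Hermitian, so $H\in\mathfrak{C}$.
Furthermore, $H^2\sigma\simeq H\sigma H\simeq u\phi H\simeq u\phi u\simeq H\sigma$, so $H$ is a projection in $\mathfrak{M}$.

Write $\Psi_m(a)=V^\dagger aV$ in Stinespring form.
We have $\|(1-VV^\dagger)eV\sigma^{1/2}\|_2^2=\tr\sigma(H-H^2)\to0$, and so
\begin{equation*}
\Psi_m(ae)\sigma\simeq\Psi_m(a)H\sigma\simeq\Psi_m(a)\sigma H\qquad\text{for all }a.
\end{equation*}
By induction, $\Psi_m(e_1\cdots e_l)\sigma\simeq\sigma\Psi_m(e_1)\cdots\Psi_m(e_l)$ for certified $e_1,\ldots,e_l$.
Taking the adjoint of the same relation for the reversed word shows that $\Psi_m(e_1\cdots e_l)$ lies in $\mathfrak{C}$ and equals $\Psi_m(e_1)\cdots\Psi_m(e_l)$ in $\mathfrak{M}$.
Thus each $\Psi_m$ is a $*$-homomorphism on $\set{B}_q$.
Their ranges lie under the orthogonal projections $u_{qm}$, which sum to $1$.

(b) The input $x=e+1_{q'}-f$ certifies $e$ and $1_{q'}-f$.
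Add~\eqref{eq:sharp} for these two projections, and use $\varphi_m^x(1-u_{qm}-u_{q'm})=0$.
This gives $\Psi_m(x)\sigma\simeq\phi_m^x$.
Summing over $m$ yields $\Theta(x)=1$, which is the claim.

For (c) and (d) we work in $\mathfrak{M}$.
Put $P_m=\Psi_m(e)$, $Q_m=\Psi_m(f)$ and $\bar Q_m=\Psi_m(\bar f)$, and denote their sums over $m$ by $P$, $Q$ and $\bar Q=1-Q$.
Let $T\defeq PQP$, and note that exchanging $f$ with $\bar f$ replaces $T$ by $P-T$.

(c) Let $x=\mathrm{com}(e,f)$, and let $\xi_m$ be the cyclic vector in the GNS representation of $\varphi^x_m$.
Since $x$ is supported on $e+1_1$, we have $\xi_m=P_m\xi_m+u_{1m}\xi_m$.
Since $t(x\bar f)=t(\bar f)$, equation~\eqref{eq:saturate} gives $\varphi^x_m(\bar Q_{m'})=0$ for $m'\neq m$.
Thus $\bar Q\xi_m=\bar Q_m\xi_m=\bar Qu_{1m}\xi_m$, and so $\bar QP_m\xi_m=0$.
The vector $P_m\xi_m$ is therefore fixed by $P$ and by $Q$, and hence by $T$.
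Consequently,
\begin{equation*}
\tfrac12\tau(P)=\sum_m\varphi_m^x(P_m)=\sum_m\varphi_m^x(P_mT^2P_m)\leq\sum_m\tau(P_mT^2P_m)=\tau(T^2).
\end{equation*}
Likewise, $\frac12\tau(P)\leq\tau((P-T)^2)$.
Adding the two inequalities gives $\tau(T-T^2)\leq0$.
As $\tau(T-T^2)=\tau\big((\bar QPQ)^\dagger\bar QPQ\big)$, we conclude that $\bar QPQ=0$.

(d) Consider the $2\times2$ matrices over $\mathfrak{M}$
\begin{equation*}
\Xi\defeq\begin{pmatrix}4&2PQ\\2QP&3\end{pmatrix}\geq1,\qquad D_m\defeq\begin{pmatrix}P_m/2&0\\0&Q_m/\sqrt3\end{pmatrix}.
\end{equation*}
Since $P_mQ_m=0$, we have $D_m\Xi D_m\leq1$, which is equivalent to $D_m^2\leq\Xi^{-1}$.
Hence $Y\defeq(P\ \ Q)\,\Xi^{-1}(P\ \ Q)^\dagger$ satisfies $Y\geq P_m/4+Q_m/3$ for every $m$.
For $x=\mathrm{anti}(e,f)$ we have $t(x(e/4+f/3))=\frac14$, and therefore
\begin{equation*}
\tfrac14=\sum_m\varphi^x_m(P_m/4+Q_m/3)\leq\tau(Y).
\end{equation*}
The diagonal entries of $\Xi^{-1}$ are $3(12-4T)^{-1}$ and $4(12-4QPQ)^{-1}$, and its upper right entry is $-2(12-4T)^{-1}PQ$.
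Using $\tau(P)=\tau(Q)=\frac12$ and $\tau((QPQ)^j)=\tau(T^j)$ for $j\geq1$, we find
\begin{equation*}
\tau(Y)=\tau\big(P(7-4T)(12-4T)^{-1}\big)=\tfrac12-\tfrac54\tau\big(P(3-T)^{-1}\big).
\end{equation*}
Thus $\tau(P(3-T)^{-1})\leq\frac15$, and the second input gives $\tau(P(2+T)^{-1})\leq\frac15$.
For $s\in[0,1]$,
\begin{equation*}
\frac1{3-s}+\frac1{2+s}=\frac45+\frac{(2s-1)^2}{5(3-s)(2+s)}.
\end{equation*}
Since $\tau$ is faithful, it follows that $T=P/2$.
With $X=2Q-1$ and $\bar P=1-P$, this says that $PXP=0$.
Then $\tau(\bar PX\bar PX)=1-2\tau(P)+\tau(PXPX)=0$, so $\bar PX\bar P=0$ as well.
\end{proof}

We next convert relations in $\mathfrak{M}$ into strategies.
Fix $k$ and $M$.
A \emph{design} assigns to each consistency system with $k$ contexts a pair $(\set{A},t)$, and to each of its tests a list $L(\theta)$ of inputs.
It also assigns to each protocol for these inputs positive operators $\tilde C^c_v$ on $\sys{K}$.
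The lengths of the lists and the norms of $\sum_v\tilde C^c_v$ must be bounded in terms of $k$ and $M$.
The design is \emph{sound} if, for any sequences of systems, protocols and tests $\theta=(c,c',S)$ such that all entries of $L(\theta)$ are passed, we have in $\mathfrak{M}$
\begin{equation}\label{eq:sound}
\sum_v\tilde C^c_v=\sum_v\tilde C^{c'}_v=1,\qquad\tilde C^c[\theta]=\tilde C^{c'}[\theta]\ \text{ is a projection}.
\end{equation}
In checking this we may take $(c,c')$ to be constant, as there are only finitely many pairs.
Let $p(x)$ be the probability of drawing $x$ as a uniformly random entry of $L(\theta)$ for a random test $\theta$.
The \emph{mean error} of a protocol is the average of its errors under $p$.

\begin{lemma}\label{lemma:round}
For a sound design, every protocol determines a strategy such that the following holds.
Along any sequence of systems and protocols whose mean errors tend to zero, the defects of these strategies tend to zero.
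\end{lemma}
\begin{proof}
Let $N_c\defeq\max(1,\sum_v\tilde C_v^c)$ in the sense of functional calculus.
Let $C^c_v\defeq N_c^{-1/2}\tilde C^c_vN_c^{-1/2}$, and add $1-\sum_vC_v^c$ to one outcome to obtain a POVM.
In the strategy, the players share the canonical purification of $\sigma$, Bob measures $C^c$, and Alice measures its transpose.
Define
\begin{equation*}
\kappa(\theta)\defeq\tr\big[\sigma^{1/2}C^c[\theta]\,\sigma^{1/2}(2-C^c[\theta]-C^{c'}[\theta])\big]\in[0,2].
\end{equation*}
Given two distinct values, a random subset contains the first but not the second with probability $\frac14$.
Hence the defect is at most $4k^2\,\mathbb{E}\kappa(\theta)$.

Suppose that $\lim\mathbb{E}\kappa(\theta)>b>0$.
Then $\kappa(\theta)\geq b/2$ with probability at least $b/4$, for a set of indices $n$ in the ultrafilter.
By Markov's inequality, one such test has an average error over $L(\theta)$ of at most $8/b$ times the mean error.
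For this sequence of tests, all entries of $L(\theta)$ are passed, so~\eqref{eq:sound} holds.
In particular $N_c=N_{c'}=1$ in $\mathfrak{M}$, and $C^c[\theta]$ and $C^{c'}[\theta]$ represent the same projection $G$.
The algebra $\mathfrak{C}$ is spanned by its unitaries, so the Powers--St{\o}rmer inequality $\|\sqrt\alpha-\sqrt\beta\|_2^2\leq\|\alpha-\beta\|_1$ gives $\|[X,\sigma^{1/2}]\|_2\to0$ for all $X\in\mathfrak{C}$.
Therefore $\kappa(\theta)\to2\tau(G-G^2)=0$, which is a contradiction.
\end{proof}

\section{Undecidability and Non-Closure}

We now give two sound designs, starting with the one for channel simulation.
Let $M\geq2$ and $k=2^r$, and index the contexts by $\mathbb{F}_2^r$.
The blocks are as follows.
\begin{itemize}
\item $\set{A}_0$ is the algebra of functions of pairs $(c,v)$ with $v\in\Sigma_c$, and $t(\delta_{c,v})\defeq\mu_c(v)/k$.
\item $\set{A}_1$ is the algebra of functions of $j\in\mathbb{F}_2^r$, and $t(\delta_j)\defeq1/k$.
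\item $\set{A}_q=\mathbb{C}$ for $q\geq2$.
\end{itemize}
For nonzero $w,u\in\mathbb{F}_2^r$, let $e_w\in\set{A}_0$ be the indicator of $w\cdot c=0$, and let $f_u\in\set{A}_1$ be the indicator of $u\cdot j=0$.
For a test $\theta=(c,c',S)$, let $e_\theta\in\set{A}_0$ be the indicator of the pairs $(c,v)$ with $g_{cc'}(v)\in S$ together with the pairs $(c',v)$ with $g_{c'c}(v)\in S$.
The list $L(\theta)$ consists of
\begin{enumerate}
\item the inputs $1_q$;
\item $e+(1-t(e))1_1$ for $e=e_\theta$ and for each $e=e_w$;
\item $\frac121_0+f_u$ for each $u\neq0$;
\item $\mathrm{com}(e_\theta,f)$ for $f=f_{c+c'}$ and for $f=\bar f_{c+c'}$;
\item $\mathrm{anti}(e_w,f)$ for $f=f_u$ and for $f=\bar f_u$, whenever $u\cdot w=1$.
\end{enumerate}
As $\set{A}$ is commutative, the inputs in these lists define a classical channel $W(y|x)\defeq t(x\delta_y)$.

\begin{proposition}\label{prop:channel}
With suitable operators $\tilde C^c_v$, this design is sound.
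If the system has a solution, then $W$ has an exact $M$-message protocol that uses a finite-dimensional maximally entangled state.
\end{proposition}
\begin{proof}
Let $Z^w\defeq\Theta(2e_w-1_0)$ and $X^u\defeq\Theta(2f_u-1_1)$, with $Z^0=X^0=1$, and let $\Pi_c\defeq\sum_v\Theta(\delta_{c,v})$.
We take
\begin{equation*}
\tilde C^c_v\defeq\sum_uX^u\,\Theta(\delta_{c,v})\,X^u.
\end{equation*}
Suppose that the entries of $L(\theta)$ are passed.
Then $e_\theta$, $e_w$ and $f_u$ are certified, and by Lemma~\ref{lemma:rigid}(a) both $Z$ and $X$ are unitary representations of $\mathbb{F}_2^r$ in $\mathfrak{M}$.
By part (d), $X^u$ anticommutes with $Z^w$ when $u\cdot w=1$.
When $u\neq0$ and $u\cdot w=0$, we can write $w=w'+w''$ with $u\cdot w'=u\cdot w''=1$, so the two commute.
Since $\Pi_c=\frac1k\sum_w(-1)^{w\cdot c}Z^w$, we get $X^u\Pi_cX^u=\Pi_{c+u}$.
This gives $\sum_v\tilde C_v^c=1$.

With $P=\Theta(e_\theta)$, we have $\tilde C^c[\theta]=\sum_uX^u\Pi_cPX^u$, which is a sum of orthogonal projections.
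By part (c), $P$ commutes with $X^{c+c'}$, and so $X^{c+c'}\Pi_cPX^{c+c'}=\Pi_{c'}P$.
Substituting $u+c+c'$ for $u$ in the sum gives $\tilde C^c[\theta]=\tilde C^{c'}[\theta]$.
This proves~\eqref{eq:sound}.

Now let $C^c$ be a solution on $\hilbert$.
Represent the blocks on $\mathbb{C}^k\tensor\hilbert$ by
\begin{equation*}
\pi_0(\delta_{c,v})\defeq\proj{c}\tensor C^c_v,\qquad\pi_1(\delta_j)\defeq\proj{\hat j}\tensor I,\qquad\pi_q(1_q)\defeq I\quad(q\geq2),
\end{equation*}
where $\ket{\hat j}\defeq k^{-1/2}\sum_c(-1)^{c\cdot j}\ket{c}$.
Then
\begin{equation}\label{eq:unbiased}
\ntr\big(\pi_0(a)\pi_1(b)\big)=t(a)\,t(b)\qquad(a\in\set{A}_0,\ b\in\set{A}_1).
\end{equation}
The players share a maximally entangled state on two copies of this space.
Alice measures the transpose of a POVM $\{E_q\}$ and sends $q$, and Bob performs the measurement $\pi_q$.
The output restricted to block $q$ is $a\mapsto\ntr(E_q\pi_q(a))$.

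For the input $1_q$, Alice takes $E_q=I$.
For items 2 to 5 she takes $E_1=I-E_0$, with $E_0$ equal, respectively, to
\begin{equation*}
\pi_0(e),\qquad I-\pi_1(f_u),\qquad\pi_0(e_\theta)\pi_1(f)\pi_0(e_\theta),\qquad\tfrac12\big(I+\tfrac35\pi_0(2e_w-1_0)-\tfrac45\pi_1(2f-1_1)\big).
\end{equation*}
The last operator is a projection, because the two observables in it are anticommuting Pauli operators.
The third equals $\pi_0(e_\theta)\pi_1(f)$, because $\pi_0(e_\theta)=(\proj{c}+\proj{c'})\tensor C^c[\theta]$ commutes with the shift by $c+c'$.
In each case,~\eqref{eq:unbiased} gives the prescribed output.
\end{proof}

For state splitting, Bob's output must be produced coherently, so we use only inputs that are projections.
In exchange we need a third message and noncommutative blocks.
Let $M\geq3$, and let the $\mu_c$ be rational.
Let $\set{D}$ be the set of \emph{labels} $d=(c,c')$ with $c\neq c'$, and let $E_{dd'}$ be the matrix units on $\mathbb{C}^{\set{D}}$.
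\begin{itemize}
\item $\set{A}_0$ is the full matrix algebra on $\mathbb{C}^{\set{D}}$, with the normalized trace.
\item $\set{A}_1$ has one summand for each $c$. It is spanned by $E_{dd'}\tensor h$, where $d$ and $d'$ have first coordinate $c$ and $h$ is a function on $\Sigma_c$.
\item $\set{A}_2$ has one summand for each pair $\{c,c'\}$. It is spanned by $E_{dd'}\tensor h$, where $d,d'\in\{(c,c'),(c',c)\}$ and $h$ is a function on $\Gamma_{cc'}$.
\item $\set{A}_q=\mathbb{C}$ for $q\geq3$.
\end{itemize}
On $\set{A}_1$ and $\set{A}_2$, we set $t(E_{dd'}\tensor h)\defeq\delta_{dd'}\mathbb{E}[h]/|\set{D}|$, with the expectation induced by $\mu_c$.

To \emph{link} projections $e\in\set{A}_q$ and $f\in\set{A}_{q'}$ of equal trace is to include the input $e+1_{q'}-f$.
The list $L(\theta)$ consists of the inputs $1_q$ and the following links.
\begin{enumerate}
\item For labels $d,d'$ in a common summand of $\set{A}_1$ or $\set{A}_2$, possibly equal, let $e\in\set{A}_0$ project onto $\ket{d}+\ket{d'}$. Link $e$ with $e\tensor1$ in that summand.
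\item For $d=(c,c')$, link $E_{dd}\tensor\mathbf{1}[g_{cc'}\in S]\in\set{A}_1$ with $E_{dd}\tensor\mathbf{1}_S\in\set{A}_2$. Do the same with $c$ and $c'$ exchanged.
\end{enumerate}
Since $t$ has rational weights, we can compute an integer $N$ and unital representations $\lambda_q$ of $\set{A}_q$ on $\mathbb{C}^N$ with $\ntr\,\lambda_q(a)=t(a)$, each a direct sum of copies of the matrix summands.
Writing $x_q=1_qx$, we define the classical-quantum state
\begin{equation}\label{eq:state}
\rho_{\sys{RP}}\defeq\sum_xp(x)\proj{x}_{\sys{R}}\tensor\frac1N\sum_q\proj{q}\tensor\lambda_q(x_q).
\end{equation}

\begin{proposition}\label{prop:state}
With suitable operators $\tilde C^c_v$, this design is sound.
If the system has a solution, then~\eqref{eq:state} has an exact $M$-message splitting protocol that uses a finite-dimensional maximally entangled state.
\end{proposition}
\begin{proof}
Let $V_{dd'}\defeq\Theta(E_{dd'})$, where $E_{dd'}\in\set{A}_0$, and put $\Omega_d(X)\defeq\sum_{b\in\set{D}}V_{bd}XV_{db}$.
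For each $c$, fix a label $d_c$ with first coordinate $c$, and take
\begin{equation*}
\tilde C^c_v\defeq\Omega_{d_c}\big(\Theta(E_{d_cd_c}\tensor\delta_v)\big).
\end{equation*}
Suppose that the entries of $L(\theta)$ are passed.
Any two labels are connected by a chain of common summands, so the projections in item~1 generate $\set{A}_0$.
By Lemma~\ref{lemma:rigid}(a) and (b), the $V_{dd'}$ are matrix units in $\mathfrak{M}$ with $\sum_dV_{dd}=1$, and $\Theta(E_{dd'}\tensor1)=V_{dd'}$ in both $\set{A}_1$ and $\set{A}_2$.
Thus $\sum_v\tilde C_v^c=1$, and $\Omega_d$ is a $*$-homomorphism on $V_{dd}\mathfrak{M}V_{dd}$.

Within a summand, $E_{d'd'}\tensor h=(E_{d'd}\tensor1)(E_{dd}\tensor h)(E_{dd'}\tensor1)$.
For the indicator functions $h$ in item~2, this shows that $\Omega_d(\Theta(E_{dd}\tensor h))$ is a projection that does not depend on the label $d$ of the summand.
Starting from $\tilde C^c[\theta]$, move from $d_c$ to $(c,c')$ in $\set{A}_1$, cross the link to $\set{A}_2$, and move to $(c',c)$.
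Then cross back to $\set{A}_1$ and move to $d_{c'}$.
The result is $\tilde C^{c'}[\theta]$, which proves~\eqref{eq:sound}.

Now let $C^c$ be a solution on $\hilbert$.
Represent the blocks on $\mathbb{C}^{\set{D}}\tensor\hilbert\tensor\mathbb{C}^N$, with trivial action on the last factor.
The representation $\pi_0$ acts on the first factor, $\pi_1$ sends $E_{dd'}\tensor h$ to $E_{dd'}\tensor\sum_vh(v)C^c_v$, and $\pi_2$ sends it to $E_{dd'}\tensor\sum_vh(g_{cc'}(v))C^c_v$.
The last operator is unchanged if $c$ and $c'$ are exchanged, so linked projections have equal images.
Hence $\{\pi_q(x_q)\}_q$ is a projective measurement for every input $x$.
Since $\pi_q$ and $\lambda_q\tensor I$ have the same character, there are unitaries $U_q$ with $U_q\pi_q(a)U_q^\dagger=\lambda_q(a)\tensor I$.

Write $\ket{\Phi}$ for maximally entangled states.
A purification of~\eqref{eq:state} is $\sum_x\sqrt{p(x)}\ket{x}_{\sys{R}}\ket{x}\ket{\psi_x}$, where
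\begin{equation*}
\ket{\psi_x}\defeq\sum_q\ket{q}\ket{q}\tensor(I\tensor\lambda_q(x_q))\ket{\Phi_N}
\end{equation*}
and $\sys{P}$ is the second half of each pair.
Controlled on her copy of $x$, Alice first uncomputes $\ket{\psi_x}$.
She then coherently measures $\{\pi_q(x_q)^T\}_q$ on her half of a shared state $\ket{\Phi}$, recording $q$ in a new register.
She adds $q$ modulo $M$ to her half of a further shared state $M^{-1/2}\sum_s\ket{s}\ket{s}$, measures that half, and sends the outcome $m$.
The outcome is uniform whatever $x$ and $q$ are, and it leaves Bob with $\ket{m-q}$, which he turns into $\ket{q}$.
Controlled on $q$, the players apply $\bar U_q\tensor U_q$.
They now hold $\ket{\psi_x}$ together with a maximally entangled state that does not depend on $x$, and they discard the latter.
\end{proof}

Combining the two designs with Lemma~\ref{lemma:hard}, we arrive at the main result.

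\begin{theorem}\label{thm:main}
For every $M\geq2$, there are a constant $\gamma_M>0$ and an algorithm that maps each Turing machine to a classical channel $W$ with rational entries, such that the following hold.
\begin{itemize}
\item If the machine halts, then $W$ has an exact $M$-message protocol with a finite-dimensional maximally entangled state.
\item Otherwise, $\epsilon^\star_M(W)\geq\gamma_M$.
\end{itemize}
For every $M\geq3$, the same holds for state splitting, with a classical-quantum state $\rho_{\sys{RP}}$ with rational entries in place of $W$, and with $\esp_M$ in place of $\epsilon^\star_M$.
\end{theorem}
\begin{proof}
Apply the two designs to the system of Lemma~\ref{lemma:hard}.
The halting case follows from Propositions~\ref{prop:channel} and~\ref{prop:state}.
A simulation of $W$ with error $\epsilon$ has mean error at most $2\epsilon$, by the Fuchs--van de Graaf inequality.
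The same is true of a splitting protocol for~\eqref{eq:state}, as one sees by measuring $\sys{R}$ and discarding $\sys{S}$.
If no constant $\gamma_M$ existed, there would be a sequence of non-halting machines and protocols with mean errors tending to zero.
Lemma~\ref{lemma:round} would then give a strategy with defect below $\delta_0$, contradicting Lemma~\ref{lemma:hard}.
\end{proof}

Note that $\sum_y\max_xW(y|x)=t(1)=M$ whether or not the machine halts.
Hence these channels can always be simulated exactly with $M$ messages and no-signaling assistance~\cite[Theorem~2]{duan2016no}.

\begin{corollary}\label{cor:computability}
Fix $M\geq2$, take $\gamma_M$ rational, and consider classical channels with rational entries.
\begin{enumerate}
\item No algorithm approximates $\epsilon^\star_M$ to within $\gamma_M/3$, and no algorithm produces a sequence of lower bounds that always converges to $\epsilon_M^\star$.
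\item For fixed $0\leq\epsilon<\gamma_M$, no algorithm computes the least number of messages that achieves error at most $\epsilon$.
\item No computable function of the alphabet sizes bounds the dimension of $\sys{K}$ needed to achieve error at most $\gamma_M/2$ with $M$ messages, among the channels in $\mathfrak{P}^{(M)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
An approximation as in item~1, or an algorithm as in item~2, would decide the halting problem.
Convergent lower bounds would enumerate the non-halting machines.
For item~3, the existence of a protocol with given dimension and error is a first-order statement over the reals, and hence decidable.
A computable bound on the dimension would therefore decide the halting problem too.
\end{proof}

Theorem~\ref{thm:main} does not itself imply that $\mathfrak{P}^{(M)}$ fails to be closed.
For this we apply the first design to a different system.

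\begin{theorem}\label{thm:closure}
For every $M\geq2$, there is a classical channel $W$ with finite alphabets such that $\epsilon_M^\star(W)=0$ but $W\notin\mathfrak{P}^{(M)}$, even when $\sys{K}$ may be any separable Hilbert space.
In particular, $\mathfrak{P}^{(M)}$ is not closed for these alphabets, and the supremum over protocols in the minimax identity of~\cite{cao2024quantum} need not be attained.
\end{theorem}
\begin{proof}
Slofstra constructed a linear system over $\mathbb{F}_2$ whose equation--variable game has no perfect tensor-product strategy, but which has approximate operator solutions~\cite[Theorem~1.1 and the proof of Proposition~3.4]{slofstra2019set}.
Precisely, there is a sequence of families of finite-dimensional projective measurements, with one measurement for each variable and one for each equation.
The outcomes for an equation are its satisfying assignments.
For each variable of an equation, the two resulting measurements of that variable differ by $o(1)$ in the normalized Hilbert--Schmidt norm.

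Take the equations and variables as contexts, and pad their number to a power of two with trivial contexts.
Let each equation share each of its variables with the context of that variable, and let all other shared variables be trivial.
Pass to a subsequence on which $\ntr\,C^c_v$ converges, and call the limit $\mu_c(v)$.
This defines a consistency system, and we let $W$ be its channel.

Run the protocol of Proposition~\ref{prop:channel} with these measurements.
All the operators $E_q$ still form POVMs.
Equation~\eqref{eq:unbiased} holds in the limit, and the commutator of $\pi_0(e_\theta)$ with $\pi_1(f_{c+c'})$ tends to zero in the normalized Hilbert--Schmidt norm.
The simulated channels therefore converge to $W$, so $\epsilon_M^\star(W)=0$.
If $W$ had an exact protocol, Lemma~\ref{lemma:round} applied to the constant sequence would give a strategy with defect zero.
After a Naimark dilation, this would be a perfect tensor-product strategy for Slofstra's game, which is impossible.
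\end{proof}

\appendices
\section{Proof of Lemma~\ref{lemma:hard}}\label{app:hard}

A \emph{constraint system} consists of sets $V_b$ of binary variables and sets $R_b\subseteq\mathbb{F}_2^{V_b}$ of allowed assignments, for $b=1,\ldots,k_0$.
In its game, the players receive independent uniform indices $b$ and $b'$.
They win if they return elements of $R_b$ and $R_{b'}$ that agree on $V_b\cap V_{b'}$.
We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{theorem}[\cite{ji2020mip,natarajan2023quantum}, see {\cite[Corollary~4.2]{mastel2024two}}]\label{thm:mip}
There are constants $k_0$ and $s<1$, and an algorithm that maps each Turing machine to a constraint system with $k_0$ constraints, such that the following hold.
If the machine halts, there are projective measurements $\{A^b_a\}_{a\in R_b}$ on a finite-dimensional space with $A^b_aA^{b'}_{a'}=0$ whenever $a$ and $a'$ disagree on $V_b\cap V_{b'}$.
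Otherwise, the entangled value of the game is at most $s$.
\end{theorem}

The outcome distributions of the measurements $A^b$ are unknown.
We hide them by splitting each assignment into two shares, in the spirit of the zero-knowledge constructions of~\cite{ishai2007zero,mastel2024two}, while keeping the number of contexts constant.

\begin{proof}[Proof of Lemma~\ref{lemma:hard}]
If some $R_b$ is empty, the machine does not halt.
In that case we substitute a fixed constraint system in which two constraints force a common variable to different values, and we increase $s$ if needed.
So we may enumerate each $R_b$ as $(r_l)_{l\in\mathbb{Z}_{|R_b|}}$.
A \emph{table} is a map $T:\mathbb{Z}_{|R_b|}\to\mathbb{F}_2^{V_b}$, and a \emph{pointer} is an element $i\in\mathbb{Z}_{|R_b|}$.
Each constraint $b$ gives three contexts.
\begin{itemize}
\item The outcomes of $(b,0)$ are the pairs of tables $(T_1,T_2)$ for which there is an offset $o$ with $T_1(l)+T_2(l)=r_{l+o}$ for all $l$.
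\item For $j=1,2$, the outcomes of $(b,j)$ are all pairs $(i,T_j)$.
\end{itemize}
The contexts $(b,0)$ and $(b,j)$ share $T_j$, and $(b,1)$ and $(b,2)$ share $i$.
For $b\neq b'$ and $j=1,2$, the contexts $(b,j)$ and $(b',j)$ share the restriction of $T_j(i)$ to $V_b\cap V_{b'}$.
All other shared variables are trivial, and we add trivial contexts until $k$ is a power of two.
Under the uniform distributions every shared variable is uniform, so this is a consistency system.

Suppose that the machine halts.
Draw a uniform seed, consisting of an assignment $z$ to all variables and, for each $b$, a pointer $i$ and a table.
Given $a\in R_b$, let $T_1$ be this table with its entry at $i$ replaced by $z|_{V_b}$.
Define $o$ by $r_{i+o}=a$, and put $T_2(l)=r_{l+o}+T_1(l)$.
For each fixed $a$, the pair $(i,T_1)$ is uniform, and hence so are $(o,T_1)$ and $(i,T_2)$.
For the context $(b,j)$, measure the seed in an extra register, measure $A^b$, and report the corresponding outcome.
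These measurements are projective and have uniform normalized traces.
Those with the same $b$ are coarse-grainings of a single measurement.
For different $b$, the shared variables agree because $T_1(i)=z|_{V_b}$ and $T_2(i)=a+z|_{V_b}$.
We thus have a solution.

Conversely, take a strategy with state $\psi$ and defect $\delta$.
By adjoining ancillas, we may regard all measurements, including those constructed below, as projective.
For two measurements $U$ and $U'$ with the same outcome set, made by either player, write $U\sim U'$ if $\sum_w\|(U_w-U'_w)\psi\|^2=O(\delta)$ with an absolute constant.
This relation is transitive over a bounded number of steps.
For measurements made by different players, the sum is twice the probability of disagreement.
In that case the relation passes to functions of the outcomes, and to pairs of jointly measured outcomes.
By the definition of the defect, the four ways of reading a shared variable, by either player in either context, are related by $\sim$.

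Fix $b$.
For each of the variables $i$, $T_1$ and $T_2$, consider Alice's isometry that measures it in some context and records the value in a register reserved for that variable.
Apply the three isometries to $\psi$ in any order.
The one that acts first can be replaced by the corresponding isometry of Bob at a cost of $O(\sqrt\delta)$ in norm, and it then commutes with Alice's remaining isometries.
By moving factors to Bob and back, we can therefore change the context used by any factor at a cost of $O(\sqrt\delta)$.
Any two of the three variables lie in a common context, in which their isometries commute.
So all orders give the same vector, up to $O(\sqrt\delta)$.

Let $J_b$ be Alice's measurement that first reads $(T_1,T_2)$ in context $(b,0)$ and then reads $i$ in context $(b,1)$.
Each of the three variables can be moved to the front, so each agrees with Bob's reading of it except with probability $O(\delta)$.
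Hence, for $j=1,2$, the part $(i,T_j)$ of $J_b$ is related by $\sim$ to Bob's measurement for $(b,j)$.
Define Bob's measurement $J'_b$ in the same way.

In the constraint game, let the players measure $J_b$ and $J'_{b'}$ and answer $T_1(i)+T_2(i)$, which is always an allowed assignment.
For the restriction of $T_j(i)$ to $V_b\cap V_{b'}$, we have the chain
\begin{equation*}
\text{Alice's }J_b\ \sim\ \text{Bob's }(b,j)\ \sim\ \text{Alice's }(b',j)\ \sim\ \text{Bob's }J'_{b'}.
\end{equation*}
When $b=b'$, the middle step holds because both $i$ and $T_j$ are shared variables.
The answers therefore agree except with probability $O(\delta)$.
Strategies on separable spaces are limits of finite-dimensional ones, so Theorem~\ref{thm:mip} gives $1-s\leq O(\delta)$ if the machine does not halt.
This provides the constant $\delta_0$.
\end{proof}
\end{document}
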